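\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\W}{\bm{W}}
\newcommand{\J}{\bm{J}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bP}{\bm{P}}

\title{A Weight-Space View on Momentum Flows of\\ Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum speeds up the training of wide ReLU networks, although their loss is neither convex nor smooth. A theorem of Bu, Xu and Chen quantifies this: at width $\Omega(n^6/(\delta^3\lambda_0^4))$, the Heavy Ball (HB) flow drives the squared loss to zero like $\exp(-\sqrt{\lambda_0/2}\,t)$ with probability $1-\delta$. Here $n$ is the sample size and $\lambda_0$ is the least eigenvalue of the limiting neural tangent kernel (NTK). We give a short, self-contained proof, which needs only width $\Omega(n^4/(\delta^3\lambda_0^4))$.

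The proof adds one cross term, built from the pseudo-inverse of the initial Jacobian, to the mechanical energy of the weights. The resulting function controls both the loss and the distance travelled. The network is differentiated only once, and the only probabilistic tool is Markov's inequality. The same computation gives the companion theorem on the Nesterov accelerated gradient (NAG) flow.
\end{abstract}

\section{Introduction}

A sufficiently wide neural network can fit its training data while its Jacobian hardly changes. This observation underlies the theory of the neural tangent kernel \cite{jacot} and of lazy training \cite{chizat}. Du, Zhai, P\'oczos and Singh \cite{du} used it to prove that gradient descent (GD) trains a two-layer ReLU network at a linear rate, and the required width was later reduced \cite{oymak,song}.

Bu, Xu and Chen \cite{bu} took this theory to the HB and NAG flows. They derive a second order equation for the prediction error and apply Lyapunov functions from convex optimization to a pseudo-loss defined by the moving kernel. They then integrate the equation of each neuron to bound its displacement, and use two lemmas of \cite{du} to keep the kernel positive. Liu et al.\ \cite{liu} follow this route for high-resolution equations. One step of it is delicate. When a neuron switches on or off, the kernel and the velocity of the error generally jump, and so does the Lyapunov function. These works discard the resulting Dirac masses as being zero almost everywhere, but an almost-everywhere bound on a derivative does not control jumps.

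Other approaches treat related problems. Wang, Lin and Abernethy \cite{wang} prove acceleration for discrete HB by freezing the kernel at initialization, bounding powers of a companion matrix, and summing perturbations that depend on the whole history. Gupta and Wojtowytsch \cite{gupta} study the HB flow directly in parameter space, for a continuously differentiable objective whose minimizers form a $C^2$ manifold. Sharp local rates under the Polyak--\L ojasiewicz inequality are known for objectives that are at least $C^2$ \cite{kassing,feng}. The ReLU loss does not have this smoothness.

\medskip\noindent
This leads to two questions:
\begin{itemize}
\item Can the accelerated rate be proved without a second order equation for the error?
\item Can a single estimate give both the convergence and the lazy training?
\end{itemize}

We answer both with the function
\[
V=\underbrace{\tfrac12\|\Delta\|^2+\tfrac12\|\dot\W\|^2}_{\text{mechanical energy}}+\tfrac{\beta}{2}\langle\dot\W,\bP\Delta\rangle,
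\]
where $\W$ is the weight vector, $\Delta$ the error, $\beta$ the friction, and $\bP$ the pseudo-inverse of the \emph{initial} Jacobian. Since $\bP$ is constant, $V$ has no jumps. Since $V$ controls $\|\dot\W\|^2$, its decay bounds the length of the trajectory.

Perturbing the energy by a product of position and velocity is a classical device for damped equations; see, e.g., \cite{haraux}. The closest Lyapunov function we know is that of \cite{gupta}, where the position is measured from the nearest minimizer. Our $\bP\Delta$ is an explicit substitute for that vector, and it needs no information about the set of minimizers. Counting activation changes and arguing by a first exit time come from \cite{du}; for Jacobian bounds on a Euclidean ball and bounds on the path length, see \cite{allenzhu,oymak}. Our contribution is the choice of $V$ and the resulting proofs of \cite[Theorems 2 and 3]{bu}, which invoke no result from these papers.

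\section{Preliminaries}

We use the setting of \cite{bu}. The data $(\x_i,y_i)\in\R^p\times\R$, $i\in[n]$, satisfy $\|\x_i\|=1$ and $|y_i|\le C$. With $\sigma(z)=\max\{z,0\}$, the network, error and loss are
\[
f(\W,\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\w_r^\top\x),\qquad
\Delta_i=f(\W,\x_i)-y_i,\qquad L=\tfrac12\|\Delta\|^2 .
\]
The initial values $\w_r(0)\sim\mathcal N(\mathbf 0,\mathbf I)$ and $a_r\sim\operatorname{unif}\{-1,1\}$ are independent, and only $\W=(\w_1,\dots,\w_m)\in\R^{mp}$ is trained. Unmarked norms are Euclidean or operator norms, and $\delta\in(0,1)$.

A \emph{Jacobian} at $\W$ is any matrix $\J\in\R^{n\times mp}$ whose $(i,r)$ block is $a_rs_{ir}\x_i^\top/\sqrt m$, where $s_{ir}\in[0,1]$ and $s_{ir}=\I(\w_r^\top\x_i>0)$ whenever $\w_r^\top\x_i\ne0$. Almost surely there is just one Jacobian $\J_0$ at $\W(0)$. Put
\[
\bH(0)=\J_0\J_0^\top,\qquad \bH^\infty=\mathbb E\,\bH(0),\qquad
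\lambda_0=\lambda_{\min}(\bH^\infty),\qquad b=\sqrt{2\lambda_0}.
\]
As in \cite{bu}, we work with $\lambda_0>0$. Note that $\lambda_0\le\bH^\infty_{11}=1/2$. The pseudo-loss $\hat L(0)=\frac12\Delta(0)^\top\bH(0)\Delta(0)$ serves only to state the HB theorem in its original form.

Both flows start at rest, as in \cite{bu}, and have the form
\begin{equation}\label{eq:flow}
\ddot\W+\beta(t)\dot\W+\J(t)^\top\Delta=0,\qquad \dot\W(0)=0,
\end{equation}
where $\beta(t)>0$ and $\J(t)$ is a Jacobian at $\W(t)$. A \emph{solution} is a $C^1$ curve on $[0,\infty)$ whose velocity is locally absolutely continuous on $(0,\infty)$ and which satisfies \eqref{eq:flow} almost everywhere. This allows every convention for $\sigma'(0)\in[0,1]$. Our bounds hold for all solutions. That solutions exist is not used in the proofs, but is checked in Appendix~\ref{app:exist}.

Along a solution, $\Delta$ is locally Lipschitz and
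\begin{equation}\label{eq:chain}
\dot\Delta=\J\dot\W\quad\text{almost everywhere}.
\end{equation}
Indeed, for $u=\w_r^\top\x_i$ we have $\frac{d}{dt}\sigma(u)=s_{ir}\dot u$ unless $u=0\ne\dot u$, and such times are isolated, hence countable. By \eqref{eq:flow} and \eqref{eq:chain}, the mechanical energy decreases from its initial value $L(0)$:
\begin{equation}\label{eq:energy}
E:=\tfrac12\|\Delta\|^2+\tfrac12\|\dot\W\|^2,\qquad \dot E=-\beta\|\dot\W\|^2 .
\end{equation}
If $\Delta(0)=0$ then $E\equiv0$, so we may assume $\Delta(0)\ne0$. All functions differentiated below are continuous and, for $t>0$, locally absolutely continuous. Differential inequalities that hold almost everywhere can therefore be integrated.

\section{Heavy Ball Flow}

The HB flow \cite{polyak} is \eqref{eq:flow} with constant friction. The following statement contains the main theorem of \cite{bu}, their Theorem 2, which asserts the outer inequality with $n^6$ in place of $n^4$.

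\begin{theorem}\label{thm:HB}
Let $\beta\equiv b=\sqrt{2\lambda_0}$ and $m\ge c\,n^4/(\delta^3\lambda_0^4)$, where $c$ is a sufficiently large constant depending only on $C$. With probability at least $1-\delta$, every solution of \eqref{eq:flow} satisfies, for all $t\ge0$,
\[
L(t)\le\frac72\exp\Big(-\sqrt{\lambda_0/2}\;t\Big)L(0)
\le\frac4{\lambda_0}\exp\Big(-\sqrt{\lambda_0/2}\;t\Big)\hat L(0).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:HB}}

The first lemma concerns the initialization alone. It says that $\J_0$ is far from singular and that nearby Jacobians are close to it.

\begin{lemma}\label{lem:init}
Let $K\ge1$, $\kappa=1+C^2$ and $m\ge2\cdot10^7\kappa K^2n^4/(\delta^3\lambda_0^4)$. Let $B$ be the closed ball of radius $D=K\|\Delta(0)\|/b$ around $\W(0)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\lambda_{\min}(\bH(0))\ge\tfrac{49}{50}\lambda_0=\big(\tfrac{7b}{10}\big)^2
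\quad\text{and}\quad
\|\J-\J_0\|\le\tfrac b{10}\ \text{ for all Jacobians $\J$ on $B$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $R=\delta\lambda_0/(300n)$, and let $N$ count the pairs $(i,r)$ with $|\w_r(0)^\top\x_i|\le R$. Then
\[
\mathbb E\|\Delta(0)\|^2\le\kappa n,\qquad
\mathbb E\|\bH(0)-\bH^\infty\|_F^2\le n^2/m,\qquad
\mathbb EN\le mnR,
\]
because $f(\W(0),\x_i)$ has mean $0$ and variance $1/2$, each entry of $\bH(0)$ averages $m$ independent variables in $[-1,1]$, and $\w_r(0)^\top\x_i$ has density below $1/2$. By Markov's inequality, with probability at least $1-\delta$ all three variables are at most $3/\delta$ times these bounds. In particular $\|\bH(0)-\bH^\infty\|\le\lambda_0/50$, which gives the first claim.

The coefficient $s_{ir}$ can differ from its initial value only if $(i,r)$ is counted by $N$ or $\|\w_r-\w_r(0)\|>R$. At a point of $B$, at most $D^2/R^2$ neurons satisfy the latter. Hence
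\begin{equation}\label{eq:flips}
\|\J-\J_0\|_F^2\le\frac Nm+\frac{nD^2}{mR^2}
\le\frac{3nR}{\delta}+\frac{3\kappa K^2n^2}{2\delta\lambda_0mR^2}
\le\frac{\lambda_0}{100}+\frac{\lambda_0}{100}=\frac{b^2}{100},
\end{equation}
which gives the second claim.
\end{proof}

The rest is deterministic. Assume \eqref{eq:good} and define
\[
\bP=\J_0^\top\bH(0)^{-1},\qquad G=\langle\dot\W,\bP\Delta\rangle,\qquad V=E+\tfrac\beta2G .
\]
Then $\J_0\bP=\mathbf I$, the matrix $\bP\J_0$ is an orthogonal projection, and $\|\bP\|\le\frac{10}{7b}$ because $\bP^\top\bP=\bH(0)^{-1}$. The next lemma is the main computation. We allow variable friction so that it also applies to NAG.

\begin{lemma}\label{lem:V}
We have $|V-E|\le\frac{5\beta}{7b}E$. At almost every time with $\W(t)\in B$,
\[
\dot V\le-\beta V+\tfrac\beta7E+\tfrac{\dot\beta}2G .
\]
\end{lemma}

\begin{proof}
The first claim follows from $|G|\le\|\bP\|\|\dot\W\|\|\Delta\|\le\|\bP\|E$. On $B$, the matrices $\J\bP$ and $\bP\J$ are within $\|\bP\|\|\J-\J_0\|\le1/7$ of the identity and of an orthogonal projection, respectively. So \eqref{eq:flow} and \eqref{eq:chain} give
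\[
\dot G=-\beta G-\Delta^\top\J\bP\Delta+\dot\W^\top\bP\J\dot\W
\le-\beta G-\|\Delta\|^2+\|\dot\W\|^2+\tfrac27E .
\]
Multiplying by $\beta/2$ and adding $\dot E=-\beta\|\dot\W\|^2$ yields $\dot E+\frac\beta2\dot G\le-\beta V+\frac\beta7E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HB}]
Apply Lemma~\ref{lem:init} with $K=8$, and let $\tau\in(0,\infty]$ be the first time that $\W$ reaches the boundary of $B$. With $\beta\equiv b$, Lemma~\ref{lem:V} gives $E\le\frac72V$, and hence $\dot V\le-\frac b2V$ on $(0,\tau)$. Since $V(0)=L(0)$,
\begin{equation}\label{eq:decay}
L(t)\le E(t)\le\tfrac72e^{-bt/2}L(0)\qquad(0\le t<\tau).
\end{equation}
The same estimate bounds the speed $\|\dot\W\|\le\sqrt{2E}$, so
\[
\int_0^\tau\|\dot\W\|\,dt\le\sqrt{7/2}\,\|\Delta(0)\|\int_0^\infty e^{-bt/4}\,dt
=\frac{\sqrt{56}\,\|\Delta(0)\|}{b}<D .
\]
Thus $\tau=\infty$, and \eqref{eq:decay} is the first inequality of the theorem. The second follows from $\hat L(0)\ge\frac{49}{50}\lambda_0L(0)$ and $\frac72\cdot\frac{50}{49}<4$.
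\end{proof}

\section{Nesterov Accelerated Gradient Flow}

The NAG flow \cite{su} is \eqref{eq:flow} with vanishing friction $\gamma/t$. The two lemmas apply without change.

\begin{theorem}\label{thm:NAG}
Let $\beta(t)=\gamma/t$ with $\gamma\ge6$, and $m\ge c\,\gamma^2n^4/(\delta^3\lambda_0^4)$, where $c$ is a sufficiently large constant depending only on $C$. With probability at least $1-\delta$, every solution of \eqref{eq:flow} satisfies
\[
L(t)\le\frac{19}{9}\,\frac{\gamma^\alpha}{(\lambda_0/2)^{\alpha/2}}\;t^{-\alpha}L(0)
\qquad\text{for all $t>0$ and $0\le\alpha\le2\gamma/3$.}
\]
\end{theorem}

This contains \cite[Theorem 3]{bu}, which takes $4<\alpha\le2\gamma/3$ and, up to a factor depending on $\alpha$ and $\gamma$, width $n^{5\alpha/2-4}/(\delta^{3\alpha/2-3}\lambda_0^{3\alpha/2-2})$. In particular, the exponents in the width need not grow with $\alpha$.

\subsection{Proof of Theorem \ref{thm:NAG}}

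Apply Lemma~\ref{lem:init} with $K=6\gamma$, define $\tau$ as before, and set $T=2\gamma/b=\gamma/\sqrt{\lambda_0/2}$. For $T\le t<\tau$ we have $\beta\le b/2$, so Lemma~\ref{lem:V} gives $|V-E|\le\frac5{14}E$. Since $\dot\beta=-\beta^2/\gamma$, we also have $|\frac{\dot\beta}2G|=\frac\beta\gamma|V-E|\le\frac\beta{14}E$. Therefore
\[
\dot V\le-\beta V+\frac{3\beta}{14}E\le-\frac{2\beta}3V=-\frac{2\gamma}{3t}V .
\]
We integrate from $T$ and use $\frac9{14}E\le V\le\frac{19}{14}E$. As $E\le L(0)$ at all times by \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:poly}
L(t)\le E(t)\le\tfrac{19}9\min\big\{1,(T/t)^{2\gamma/3}\big\}L(0)\qquad(0<t<\tau).
\end{equation}
Because $\gamma/3\ge2$,
\[
\int_0^\tau\|\dot\W\|\,dt<\tfrac32\|\Delta(0)\|\int_0^\infty\min\{1,(T/t)^2\}\,dt=3T\|\Delta(0)\|=D .
\]
Thus $\tau=\infty$. The minimum in \eqref{eq:poly} is at most $(T/t)^\alpha$, which proves the theorem. \qed

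\section{Extension to a Faster Rate}

The proof of Theorem~\ref{thm:HB} spends half of the term $-bV$ on the variation of the Jacobian. A wider network needs less.

\begin{proposition}
Let $0<\epsilon\le1/2$, and multiply the width requirement in Theorem~\ref{thm:HB} by $(2\epsilon)^{-6}$. With probability at least $1-\delta$, every HB solution satisfies $L(t)\le\frac72\exp\big(-(1-\epsilon)\sqrt{2\lambda_0}\,t\big)L(0)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Replace $R$ by $4\epsilon^2R$ in the proof of Lemma~\ref{lem:init}. Both terms in \eqref{eq:flips} gain a factor $4\epsilon^2$, so $\|\J-\J_0\|\le\epsilon b/5$ on $B$. The constant $1/7$ in Lemma~\ref{lem:V} becomes $2\epsilon/7$, and $E\le\frac72V$ gives $\dot V\le-(1-\epsilon)bV$ before time $\tau$. As $1-\epsilon\ge1/2$, the proof that $\tau=\infty$ still applies.
\end{proof}

With $\epsilon=n^{-1/3}/2$, the width $\Omega(n^6/(\delta^3\lambda_0^4))$ of \cite{bu} thus gives $2-n^{-1/3}$ times the exponent stated there.

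\section{Discussion}

Working with the weights removes several steps of the earlier argument. We need no second derivative of the network, no equation for $\ddot\Delta$ and no moving kernel, so there are no jumps to estimate. Lazy training needs no separate integration of the neuron equations, since the speed is part of the decaying energy. The displacement is bounded through $L(0)$, so no upper bound on $\hat L(0)$ is required. For NAG, the convergence theorem of \cite{su} for strongly convex functions is no longer needed.

We have not optimized the width. The order $n^4/\lambda_0^4$ matches the bound of \cite{song} for GD, where sharper concentration gives a polylogarithmic dependence on $1/\delta$. Like the theorems of \cite{bu}, ours concern the continuous flows; for HB with a positive step size we refer to \cite{wang}.

\appendix
\section{Existence of Solutions}\label{app:exist}

Existence is taken for granted in \cite{bu}. Since the force in \eqref{eq:flow} is discontinuous, we record the standard compactness argument.

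Let $\mu(t)=e^{bt}$ for HB and $\mu(t)=t^\gamma$ for NAG, so that $\mu$ is increasing and $\dot\mu=\beta\mu$. For $k\ge1$, define $\W_k$ on successive intervals of length $1/k$ by $\W_k(0)=\W(0)$ and
\begin{equation}\label{eq:approx}
\dot\W_k(t)=-\int_0^t\frac{\mu(u)}{\mu(t)}\J_k(u)^\top\Delta_k(u)\,du,
\end{equation}
where $\J_k(u)$ and $\Delta_k(u)$ are a fixed choice of Jacobian and the error at $\W_k(\lfloor ku\rfloor/k)$. Every Jacobian has norm at most $\sqrt n$, and the error is $\sqrt n$-Lipschitz in the weights. Hence
\[
\|\dot\W_k(t)\|\le t\Big(\sqrt n\,\|\Delta(0)\|+n\max_{u\le t}\|\W_k(u)-\W(0)\|\Big).
\]
By Gronwall's inequality, $\W_k$ and $\dot\W_k$ are bounded on compact intervals, uniformly in $k$. Along a subsequence, $\W_k$ converges locally uniformly to some $\W$, and the coefficients $s_{ir}^k$ of $\J_k$ converge weak-$*$ in $L^\infty$ to functions $s_{ir}$ with values in $[0,1]$. Near a time at which $\w_r^\top\x_i\ne0$, the function $s_{ir}^k$ equals $\I(\w_r^\top\x_i>0)$ for large $k$. So the limits define a Jacobian $\J(t)$ at $\W(t)$ for almost every $t$.

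The integrals in \eqref{eq:approx} converge for each $t$, and bounded convergence gives
\[
\dot\W(t)=-\frac1{\mu(t)}\int_0^t\mu(u)\J(u)^\top\Delta(u)\,du .
\]
The right side is $O(t)$ as $t\to0$ and locally absolutely continuous on $(0,\infty)$. Differentiating it gives \eqref{eq:flow}.

\end{document}
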